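# Persistent Epidemics Whose SIS-Opinion Reproduction Number Stays Below One: Sharp Bounds and Constructions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Masada, and Ishii measure the severity of a networked SIS epidemic with polar opinion dynamics by an opinion-dependent reproduction number $R^z(k)$. We determine how small this number can remain while the epidemic persists. Without intervention, every trajectory satisfies $\limsup_k R^z(k)>R^z_{\max}/(1+R^z_{\max})$. Directed networks approach this bound throughout the range $1<R^z_{\max}\le(1+\sqrt5)/2$. Hence, without intervention, $\limsup_k R^z(k)\le r$ guarantees extinction on all networks exactly when $r\le1/2$. Under constant opinion interventions, no positive $r$ does. We also construct undirected contact networks, without intervention, on which nearly the whole population stays infected, although $R^z(k)<1$ and the next-generation reproduction number is arbitrarily small at all large times. The examples are large, purpose-built autonomous systems, and each works for an open set of initial states.

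## I. Introduction

Public concern changes how a disease spreads, and the spread in turn changes public concern. Networked SIS models with opinion dynamics describe this loop [1]–[4]. Their reproduction numbers depend on the current opinions. Xu, Masada, and Ishii [1] introduced the SIS-opinion reproduction number $R^z(k)$ for a discrete-time model with stubborn agents. She *et al.* [2] had defined a next-generation counterpart in continuous time.

The extinction results of [1] compare the dynamics with one fixed matrix. Their Theorem 1 uses the least concerned opinion profile, and their Corollary 2 uses a fixed lower bound on the opinions. The extinction conditions in [2, Theorem 2] and the recent [4, Theorem 1] are likewise uniform over opinions. The natural improvement would be to require only that $R^z(k)$ itself stay small. We ask how small it would have to be.

When rates are varied externally, stability of every frozen system is known to be insufficient. This occurs for positive switched systems [5] and is closely related to dispersal-induced growth [6]–[9], whose epidemiological consequences are discussed in [10]. Autonomous systems can also be unstable although all their Jacobians are stable [11]. These results do not settle our question, because the opinions in [1] cannot be scheduled. They are generated by the epidemic, and without intervention they fade when it does. Limit cycles have been observed numerically in a different epidemic-opinion model [12], but we know of no earlier proof of persistence with a permanently subcritical reproduction number in the models of [1]–[3].

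We make three contributions. First, without intervention we prove the lower bound $R^z_{\max}/(1+R^z_{\max})$ and show that it is sharp for $1<R^z_{\max}\le(1+\sqrt5)/2$. Second, we show that a constant intervention can hold $R^z(k)$ arbitrarily close to zero without eradicating the disease. What survives is a sharp bound on prevalence. Third, we show that the threshold one fails even with undirected contacts, arbitrarily small epidemic rates, and no intervention.

All the examples use one mechanism. The disease powers an oscillator whose feedback runs through the social network, where the reproduction number does not detect it. The oscillator then relaxes caution in one group of communities after another, which keeps the disease alive. Two ingredients are classical: an odd ring of inverters oscillates [13], [14], and a population can grow by following a moving favorable region [6], [9]. Our task is to realize both within the model of [1] and to close the loop with no loss in the constants.

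Section II recalls the model and poses the problem. Section III contains the results and proofs, and Section IV concludes.

*Notation:* We write $[n]=\{1,\dots,n\}$, and $\mathbb Z_m$ for the integers modulo $m$. The spectral radius is $\rho(\cdot)$, and $\mathbf 0,\mathbf 1$ are the constant vectors. Inequalities between vectors or matrices are entrywise.

## II. Preliminaries and Problem Formulation

### A. Coupled SIS-Opinion Model

There are $n\ge2$ communities. Community $i$ has prevalence $x_i$, opinion $z_i$, and physical in-neighbors $\mathcal N_i$. The model of [1] is

$$x_i(k+1)=\big(1-\delta_i(z_i(k))\big)x_i(k)+\big(1-x_i(k)\big)\sum_{j\in\mathcal N_i}\beta_{ij}(z_i(k))\,x_j(k),\tag{1}$$

$$z_i(k+1)=\theta_ix_i(k)+(1-\theta_i)\Big(z_i(k)^2+\big(1-z_i(k)\big)[Wz(k)]_i\Big)+u_i,\tag{2}$$

where

$$\delta_i(s)=\delta_{\min}+(\delta_i-\delta_{\min})s,\qquad \beta_{ij}(s)=\beta_{ij}-(\beta_{ij}-\beta_{\min})s .$$

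The constant vector $u\ge\mathbf 0$ is the intervention, written $Cu$ in [1].

**Assumption 1.** For all $i$ and $j\in\mathcal N_i$, we have $0<\delta_{\min}\le\delta_i\le1$, $0<\beta_{\min}\le\beta_{ij}$, $\sum_{j}\beta_{ij}\le1$, and $0<\theta_i<1$. The matrix $W$ is row-stochastic. The physical graph and the graph of $W$ are strongly connected.

All models below satisfy this assumption. If $u=\mathbf 0$, the cube $[0,1]^{2n}$ is invariant. If $u\ne\mathbf 0$, we consider only trajectories that stay in it, as those in our examples do.

### B. Reproduction Numbers

Let $\Delta(z)=\operatorname{diag}\{\delta_i(z_i)\}$. Let $B(z)$ have entries $\beta_{ij}(z_i)$ on the physical edges and zeros elsewhere. Put $M(z)=I-\Delta(z)+B(z)$. This matrix is nonnegative, irreducible, and nonincreasing in $z$. The reproduction numbers of [1] are

$$R^z(k)=\rho\big(M(z(k))\big),\qquad R^z_{\max}=\rho\big(M(\mathbf 0)\big).$$

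The next-generation number, defined as in [2], is $\mathcal R(k)=\rho\big(\Delta(z(k))^{-1}B(z(k))\big)$.

We use standard Perron–Frobenius theory [15]. In particular, if $A\ge0$ and $Av\le\lambda v$ for a positive vector $v$, then $\rho(A)\le\lambda$. Taking $v$ constant on the classes of a partition gives

$$\rho(A)\le\rho(\hat A),\qquad \hat A_{IJ}=\max_{i\in I}\sum_{j\in J}A_{ij}.\tag{3}$$

### C. Problem of Interest

For a trajectory, write $\bar R=\limsup_kR^z(k)$.

**Definition 1.** A level $r>0$ is *safe* for a class of models if every trajectory in the class with $\bar R\le r$ satisfies $x(k)\to\mathbf 0$.

We seek the safe levels. Our examples persist in the following strong sense, for a specified $p$ and arbitrarily small $\varepsilon>0$:

$$\#\{i:x_i(k)\ge p-\varepsilon\}\ge(1-\varepsilon)n\quad\text{for all }k\ge0.\tag{4}$$

## III. Main Results

### A. Lower Bounds on the Reproduction Number

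We first show that the reproduction number bounds the prevalence.

**Lemma 1.** *For every constant $u\ge\mathbf 0$, every trajectory satisfies $\limsup_k\|x(k)\|_\infty\le\bar R$.*

*Proof.* Let $f_i(k)=[B(z(k))x(k)]_i$. By (1), $x_i(k+1)$ is a convex combination of

$$1-\delta_i(z_i(k))\le R^z(k)\qquad\text{and}\qquad f_i(k)\le\|x(k)\|_\infty.\tag{5}$$

Suppose that $X=\limsup_k\|x(k)\|_\infty>\bar R$, and take $r\in(\bar R,X)$. Then $\max\{r,\|x(k)\|_\infty\}$ is eventually nonincreasing, so $\|x(k)\|_\infty\to X$. The $\omega$-limit set is nonempty and is mapped onto itself. It therefore contains a trajectory indexed by $k\in\mathbb Z$, along which $\|x(k)\|_\infty=X$ and $R^z(k)\le\bar R$.

On this trajectory, $x_i(k+1)=X$ forces $f_i(k)=X$ by (5). Thus row $i$ of $B(z(k))$ sums to one, and $x_j(k)=X$ for every $j\in\mathcal N_i$. By strong connectivity, each community has prevalence $X$ at arbitrarily early times. Since $z_i(k+1)\ge\theta_ix_i(k)+(1-\theta_i)z_i(k)^2$, all opinions are always positive.

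Row $i$ of $B(z)$ is the convex combination of the corresponding rows of $B(\mathbf 0)$ and $B(\mathbf 1)$, with weights $1-z_i$ and $z_i$. It sums to one at some time, so row $i$ of $B(\mathbf 1)$ does too. Hence $R^z(k)\ge\rho(B(\mathbf 1))=1\ge X$, a contradiction. ∎

**Theorem 1.** *Let $u=\mathbf 0$. Every trajectory satisfies*

$$\bar R>\frac{R^z_{\max}}{1+R^z_{\max}}.\tag{6}$$

*Moreover, $x(k)\to\mathbf 0$ exponentially if $\bar R\le1/2$. When $B(\mathbf 0)$ is symmetric, the same holds if $\bar R<(\sqrt5-1)/2$.*

*Proof.* We may assume $\bar R<1$. From (2),

$$z_i(k+1)\le\theta_i\|x(k)\|_\infty+(1-\theta_i)\|z(k)\|_\infty .$$

Lemma 1 therefore gives $\limsup_k\|z(k)\|_\infty\le\bar R$. By monotonicity and continuity,

$$\bar R\ge\rho\big(M(\bar R\mathbf 1)\big)=\rho\big((1-\bar R)M(\mathbf 0)+\bar RM(\mathbf 1)\big)>(1-\bar R)R^z_{\max}.$$

The last inequality is strict because the matrices are irreducible and $\bar R\ge\rho(M(\mathbf 1))>0$. This proves (6). If $\bar R\le1/2$, then $R^z_{\max}<1$, and $x(k)\le M(\mathbf 0)^kx(0)$ decays exponentially.

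For symmetric $B(\mathbf 0)$ we use geometric symmetrization [16]. Write $M=M(z)$ and $S_{ij}=\sqrt{M_{ij}M_{ji}}$. Since $(1-z_i)\beta_{ij}\le\beta_{ij}(z_i)\le\beta_{ij}$, we have $M\le(1-\|z\|_\infty)^{-1/2}S$. If $v,v'$ are right and left Perron vectors of $M$, Cauchy–Schwarz gives $S\sqrt{vv'}\le\rho(M)\sqrt{vv'}$, with entrywise products and roots. Thus $\|S\|_2=\rho(S)\le\rho(M)$, and

$$\limsup_k\|M(z(k))\|_2\le\bar R/\sqrt{1-\bar R}<1 .$$

The claim follows from $\mathbf 0\le x(k+1)\le M(z(k))x(k)$. ∎

The bound (6) treats every community as maximally alarmed, so it may appear too crude for a persistent epidemic. The next three subsections show that it is sharp.

### B. A Ring Oscillator

Fix a tolerance $\tau\in(0,10^{-3}]$ and a starting time $T$.

**Definition 2.** A sequence $s$ is an *inverter* with rate $\theta$, having one or two other sequences as inputs, if

$$s(k+1)=s(k)+\theta\big(\xi(k)-s(k)\big),\qquad |s(k)|,|\xi(k)|\le1+\tau,$$

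and the following hold at every time $k\ge T$:

- If some input is at most $-\tau$ and $s\le1-\tau$, then $\xi\ge1-\tau$.
- If all inputs are at least $\tau$ and $s\ge-1+\tau$, then $\xi\le-1+\tau$.

**Lemma 2.** *Let $m\ge9$ be odd. For $j,b\in\mathbb Z_m$, let $s_j$ be an inverter with rate $\kappa$ and input $s_{j-1}$, and let $q_b$ be an inverter with rate $\sqrt\kappa$ and inputs $s_{2b},s_{2b+5}$. Suppose that $|s_0(T)|\le\tau$ and $(-1)^js_j(T)\le-1/2$ for $1\le j<m$.*

*If $\kappa$ is small enough in terms of $\tau$, there are times $T=k_0<k_1<\cdots$ with $0.3\le\kappa(k_{j+1}-k_j)\le1$ and the following property. Call $[k_j,k_{j+1})$ stage $j$. Throughout each stage $j\ge1$,*

$$\begin{aligned}q_b&\le-1+3\tau&&\text{if }(j-2b)\bmod 2m\in\{2,3\},\\ q_b&\ge1-3\tau&&\text{if }(j-2b)\bmod 2m\notin\{0,\dots,6\}.\end{aligned}$$

*Proof.* Take $3\sqrt\kappa\le\tau$, so that each sequence moves by at most $\tau$ per step. Suppose that an inverter has some input at most $-\tau$ at each time in $[k,k+t)$. At each step, the quantity $e=1-\tau-s$ is replaced by at most $(1-\theta)e$ if $e\ge0$, and by at most $\tau$ otherwise. Hence

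$$s(k+t)\ge1-2\tau-\max\{1-s(k),0\}(1-\theta)^t.\tag{7}$$

The same estimate holds for $-s$ when all inputs are at least $\tau$.

For $j\in\mathbb Z$, put $\sigma_j=(-1)^js_j$, so that $\sigma_{j+m}=-\sigma_j$. Estimate (7) applies to $\pm\sigma_j$ while $\pm\sigma_{j-1}\ge\tau$. We prove by induction that, at time $k_j$,

$$|\sigma_j|\le\tau,\qquad\sigma_{j+i}\le-0.5\quad(1\le i\le m-2),\qquad\sigma_{j+m-1}\le-0.3.\tag{8}$$

This holds for $j=0$. Given (8), let $k_{j+1}$ be the first later time at which $\sigma_{j+1}>-\tau$, and write $E=(1-\kappa)^{k-k_j}$. Applying (7) successively around the ring gives, for $k_j\le k\le k_{j+1}$,

$$\sigma_{j+i}\le-1+2\tau+0.7E\le-\tau\quad(2\le i\le m-1),\qquad\sigma_j\ge1-3\tau-E.\tag{9}$$

Once $E\le0.99$, we have $\sigma_j\ge\tau$. By (7), $\sigma_{j+1}$ then exceeds $-\tau$ within any further $t$ steps with $(1-\kappa)^t\le0.49$. Thus $\kappa(k_{j+1}-k_j)\le1$.

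On the other hand, $\sigma_{j+1}\le1+\tau-1.5E$ always holds, so $E\le0.668$ at time $k_{j+1}$. This gives $\kappa(k_{j+1}-k_j)\ge0.3$. Inserted in (9), it also gives (8) for $j+1$.

We have shown that $\sigma_{j+1},\dots,\sigma_{j+m-1}\le-\tau$ throughout stage $j$. Let $d=(j-2b)\bmod2m$. Both inputs of $q_b$ are then at least $\tau$ if $1\le d\le4$. The input $s_{2b+5}$ is at most $-\tau$ if $6\le d\le m+4$, and $s_{2b}$ is at most $-\tau$ if $m+1\le d\le2m-1$. For small $\kappa$ we have $3(1-\sqrt\kappa)^{0.3/\kappa}\le\tau$. By (7), one full stage therefore brings $q_b$ within the claimed bound. ∎

### C. Realizing the Oscillator by Communities

We give a directed and an undirected design. Both use an amplitude $a$, an offset $c\ge0$, and a small number $\mu=\beta_{\min}$, which is chosen last. The *rate* of a physical edge means its coefficient $\beta_{ij}$.

**Social layer.** Each community $i$ has a *leader*. Row $i$ of $W$ puts weight $1-\mu$ on the leader and spreads weight $\mu$ uniformly over all communities.

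There are $2m$ *sensors*, each its own leader:

- The $m$ clock sensors have $\theta_i=\kappa$ and carry the signals $s_j=2z_i/a-1$.
- The $m$ output sensors have $\theta_i=\sqrt\kappa$ and $u_i=\theta_ic$. They carry the signals $q_b=2(z_i-c)/a-1$.

All other entries of $u$ vanish. A community led by another is a *follower* and has $\theta_i=\mu$.

**Chains.** Chain $j\in\mathbb Z_m$ is a physical path of $\ell$ followers of clock sensor $j$. Its first member is infected by a source of prevalence $y(k)\le a$. The *input chains* of a sensor are those indexed by its inputs in Lemma 2.

**Directed design.** Here $a>0$, $a+c<1$, $\delta_{\min}=1-a$, and $1/\mu$ is an integer. Chain members have $\delta_i=1$ and incoming rate $\beta_0=(1-a+a^2/2)/(1-a/2)\le1$. Up to $O(\mu)$, their infection and recovery rates at opinion $z$ are

$$\hat\beta(z)=\beta_0(1-z),\qquad\hat\delta(z)=1-a+az.$$

A *relay* is a path of at least three communities with $\delta_i=\delta_{\min}$ and unit rates, with one modification. Its penultimate member is replaced by $1/\mu$ copies. Each copy is infected by the preceding member at rate one and infects the last member at rate $\mu$. The epidemic rates of the last member are then independent of its opinion.

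Each sensor is the last member of its own relay. The first member of that relay is infected at rate $1/2$ by the end of each input chain.

Relay members other than sensors follow a single *calm* community. It is its own leader, has $\theta_i=1/2$ and $\delta_i=\delta_{\min}$, and is infected at rate $\mu$ by the end of every relay.

**Undirected design.** Here $a=1$, $c=0$, and $h\in(0,1/4]$ is fixed. Chain members have $\delta_i=h$ and incoming rate $h$. A sensor has $\delta_i=\delta_*\le h$ and is infected directly, at rate $h/2$, by the end of each input chain.

To make the contacts symmetric, replace the successive chain members by groups of $N^\ell,N^{\ell-1},\dots,N$ identical communities. The source is a group of size $N^{\ell+1}$ with mean prevalence $y(k)$. Replace an edge of rate $f$ from a group $G$ to a group $G'$ by all edges between them, in both directions, each of rate $f/|G|$. The total forward rate into a community is still $f$, and the total backward rate is $f/N$. Up to errors $O(\delta_{\min}+1/N+n\mu)$, the chain rates are

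$$\hat\beta(z)=h(1-z),\qquad\hat\delta(z)=hz.$$

**Host and initial states.** The source belongs to a *host*, consisting of further followers of the output sensors or of the calm community. To avoid circular reasoning, we analyze the *guarded* system, in which the chains receive $\max\{y(k),a/2\}$ instead of $y(k)$. A guarded trajectory on which $y(k)\ge a/2$ for all $k$ is a trajectory of (1)–(2).

Initially, we require $0<x_i<a$ and $0<z_i<a+c$, with each follower's opinion at distance less than $\mu$ from its leader's. We also require

$$|s_0|<\tau/2,\qquad-0.7<(-1)^js_j<-0.6\quad(1\le j<m),\qquad|q_b|<1/2.$$

In the directed design, the calm community starts with $x_i,z_i<\mu$. In the undirected design, the sensors start with $x_i<1/2$. These conditions define a nonempty open set.

The *residual parameters* are $\mu$ in the directed design, and $\delta_{\min},1/N,\mu$, chosen in this order, in the undirected design.

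**Proposition 1.** *In either design, the chain length, the sensor relay length or $\delta_*$, and $T$ can be chosen independently of $\kappa$ so that the following holds. For sufficiently small $\kappa$, and then sufficiently small residual parameters, every guarded trajectory from these initial states has stages as in Lemma 2, with $T\le1/\kappa$. In stage $j\ge1$, every follower $i$ of output $b$ satisfies*

$$\begin{aligned}z_i&\le c+2\tau&&\text{if }(j-2b)\bmod2m\in\{2,3\},\\ z_i&\ge c+a-2\tau&&\text{if }(j-2b)\bmod2m\notin\{0,\dots,6\}.\end{aligned}\tag{10}$$

We call output $b$ *open* in the first case and *closed* in the second.

*Proof.* We use two facts about the scalar recursion $x^+=(1-d(k))x+(1-x)f(k)$ on $[0,1]$.

- **(F1)** Suppose $d(k)\le d$, $f(k)\ge f>0$, $d+f<1$, and $w<f/(d+f)$. Then $x^+\ge(1-d-f)x+f$. Hence $x\ge w$ after a time depending only on $d,f,w$, and at all times if $x(0)\ge w$.
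- **(F2)** Suppose $d(k)\ge d>0$, $f(k)\le f$, and $w>f/d$. Then $x^+\le(1-d)x+f$. Hence $x\le w$ after a time depending only on $d,f,w$.

We apply these to finitely many successive positions, and to every copy at each position. The strict inequalities leave room for small errors in $d$ and $f$. We may therefore choose all constants using the error-free rates.

*Step 1: Chains.* In both designs, $\hat\beta$ decreases, $\hat\delta$ increases, and they agree at $a/2$. Put $z^\pm=a/2\pm a\tau/4$. Choose $w\in(0,a/2]$ and $\chi<1$ with

$$\hat\delta(z^-)+\hat\beta(z^-)w<\hat\beta(z^-),\qquad\hat\beta(z^+)/\hat\delta(z^+)<\chi .$$

If the opinions in a chain stay at most $z^-$, repeated use of (F1) brings the prevalence at its end to at least $w$ in bounded time. If they stay at least $z^+$, (F2) brings it to at most $\chi^\ell$. Neither $w$ nor $\chi$ depends on $\ell$.

*Step 2: Sensors.* In the directed design, (5) and (2) show that $x\le a\mathbf 1$ and $z\le(a+c)\mathbf 1$ are preserved. The calm community has $x_i=O(\mu)$, and hence $z_i=O(\mu)$. Its followers satisfy $z_i^+\le(a+c)z_i+O(\mu)$, so their opinions are $O(\mu)$ too.

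Each relay position therefore turns a lower bound $v\in(0,a)$ into any lower bound less than $v/(1-a+v)$. The iterates of this map increase to $a$. Choose the relay length so that an input of at least $w/2$ yields a sensor prevalence of at least $a(1-\tau/4)$. By (F2), each position multiplies an upper bound by at most $2/(1-a)$. Choose $\ell$ so that an input of at most $\chi^\ell$ yields a prevalence of at most $a\tau/4$.

In the undirected design, suppose that a sensor's opinion stays at most $1-\tau/4$ and the end of an input chain stays at least $w$. Then $f(k)\ge h\tau w/8$ and $d(k)\le\delta_*$. Choose $\delta_*$ so that (F1) yields a prevalence of at least $1-\tau/4$. Suppose instead that its opinion stays at least $\tau/4$ and all input chain ends stay at most $\chi^\ell$. Then $d(k)\ge\delta_*\tau/4$ and $f(k)\le h\chi^\ell$. Choose $\ell$ so that (F2) yields a prevalence of at most $\tau/4$.

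Let $T$ bound the total response time in Steps 1 and 2.

*Step 3: Opinions.* By (2), a sensor satisfies

$$z_i^+=z_i+\theta_i(x_i-z_i)+u_i+e_i,\qquad|e_i|\le\mu.\tag{11}$$

Its opinion moves by at most $2\sqrt\kappa$ per step. It also stays at most some $\zeta<1$. In the directed design, take $\zeta=a+c$. In the undirected design, take $\zeta=1-\delta_*/4$. Indeed, if $z_i(k)\ge1/2$ and $k\ge1$, then $z_i(k-1)\ge0.4$, so $x_i(k)\le\max\{1-0.4\delta_*,h\}$. By (11), the bound $\zeta$ is preserved.

A follower $i$ of a sensor $l$ satisfies

$$|z_i^+-z_l^+|\le z_i|z_i-z_l|+4\sqrt\kappa .$$

Take $\kappa$ so small that $8\sqrt\kappa/(1-\zeta)\le(1-\zeta)/2$. Induction then gives $|z_i-z_l|\le8\sqrt\kappa/(1-\zeta)$ at all times.

*Step 4: The inverter property.* Take $\kappa$ so small that also

$$2T\sqrt\kappa+8\sqrt\kappa/(1-\zeta)\le a\tau/4 .$$

If $k\ge T$ and $s_j(k)\le-\tau$, the opinions in chain $j$ were at most $z^-$ throughout $[k-T,k]$. If $s_j(k)\ge\tau$, they were at least $z^+$. In the undirected design, the conditions on a sensor's own signal in Definition 2 similarly give the opinion bounds used in Step 2.

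By (11), each signal has the form in Definition 2 with $\xi=2x_i/a-1+O(\mu/\kappa)$. Steps 1 and 2 now show that it is an inverter. The clock signals move by at most $\tau/2$ before time $T$, so Lemma 2 applies. Step 3 transfers its conclusion to the followers and gives (10). ∎

### D. Sharpness of the Lower Bounds

Fix $a\in(0,1)$, $\beta\in(0,1]$, and an integer $g\ge1$. Let $P$ be the cyclic shift on $\mathbb Z_g$, with $(Pv)_j=v_{j-1}$, and define

$$\Lambda(s)=\rho\big(\operatorname{diag}\{1-s,1,\dots,1\}(aI+\beta P)\big).$$

This is the growth factor on a long path where every $g$th community holds opinion $s$ and the others hold opinion zero.

**Proposition 2.** *Suppose that $c\ge0$, $a+c<1$, $\Lambda(c)>1$, and $r>\max\{a,\Lambda(a+c)\}$. For every $\varepsilon>0$, there are a model and a nonempty open set of initial states from which (4) holds with $p=a$, and $R^z(k)<r$ for all large $k$. The model has $|R^z_{\max}-a-\beta|\le\varepsilon$, and $u=\mathbf 0$ if $c=0$.*

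*Proof.* Choose $\tau$ and $\lambda$ with

$$\gamma:=\Lambda(c+2\tau)>1,\qquad\max\{a,\Lambda(a+c-2\tau)\}<\lambda<r.$$

Below, $C>1$ is a sufficiently large constant depending only on $a,\beta,c,g,\tau,\lambda$. Fix $0<\alpha<\min\{\varepsilon/2,(\ln\gamma)/4\}$ and an odd $m\ge9$ with $\alpha m\ge5\ln C$. Use the directed design, with $L=2/\kappa$ a large integer, and put $\eta=e^{-\alpha L}$.

*Step 1: The host.* Form a ring of $m$ blocks. Block $b$ is a path $(b,1),\dots,(b,L)$ with rates $\beta$ and $\delta_i=1$. Every member of block $b-1$ infects the head $(b,1)$ at rate $\beta\eta/L$. Community $(b,j)$ follows output $b$ if $g$ divides $j$, and follows the calm community otherwise.

Add $J$ identical *supply relays*, whose length is fixed in Step 3. The first member of each is infected by every ring community at rate $1/(mL)$. The end of the first supply relay is the source. Finally, the calm community infects $(0,1)$ at rate $\mu$. The physical graph is strongly connected, and Assumption 1 holds for small $\mu$. We start all ring prevalences above $a/2$.

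*Step 2: The ring stays infected.* Write $x_{b,0}=\frac\eta L\sum_{j=1}^Lx_{b-1,j}$. Then

$$x_{b,j}^+\ge(1-z_{b,j})\big(ax_{b,j}+(1-x_{b,j})\beta x_{b,j-1}\big).\tag{12}$$

The right side is nondecreasing in both prevalences on $[0,a]$. In particular,

$$x_{b,j}^+\ge\omega x_{b,j},\qquad x_{b,j}^+\ge(1-a-c)\beta x_{b,j-1},\qquad\text{where }\omega=a(1-a-c).\tag{13}$$

For $b\ge0$, let round $b$ consist of stages $2b+2$ and $2b+3$. It lasts between $0.3L$ and $L$ steps, and output $b\bmod m$ is open throughout. We claim that, for a sufficiently small $x_*>0$, the head of block $b$ has prevalence at least $x_*$ when round $b$ begins. Round $0$ begins by time $2L$, so the claim holds for it if $x_*\le a\omega^{2L}/2$.

Suppose that it holds for round $b$. By (12), block $b$ dominates the isolated path started from $x_*$ at its head and zero elsewhere, with opinions set to their upper bounds. As $x_*,\mu\to0$, this comparison solution, divided by $x_*$, converges over $L$ steps to the solution of its linearization.

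Weight the linear solution by the left Perron vector for $\Lambda(c+2\tau)$, extended periodically. The weighted sum is multiplied by exactly $\gamma$ at each of the first $L-1$ steps, since nothing has yet left the path. Thus, for small $x_*$ and $\mu$,

$$\sum_{j=1}^Lx_{b,j}\ge\gamma^tx_*/C\qquad\text{after }t<L\text{ steps of the round.}$$

Apply (13) at the last step of the round. The next head then has prevalence at least

$$\frac{(1-a-c)\beta\,\eta\,\gamma^{0.3L-1}}{CL}\,x_*\ge x_*$$

for large $L$, because $\eta\ge\gamma^{-L/4}$. This proves the claim. By (13), the mean ring prevalence is always at least $w_0=\omega^Lx_*/(mL)$. This bound does not depend on the supply relays.

*Step 3: Removing the guard.* Choose $w_0<w_1<\dots<w_{\ell'}<a$, with $\ell'\ge3$, such that

$$w_i<\frac{w_{i-1}}{1-a+w_{i-1}},\qquad w_{\ell'-1}>\max\{a/2,a-\varepsilon\}.$$

Give the supply relays length $\ell'$, and start their prevalences above $w_{\ell'}$. For small $\mu$, (F1) keeps position $i$ at or above $w_i$ forever. Hence $y(k)\ge a/2$, and the guarded trajectory solves (1)–(2).

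The supply relays contain $J/\mu$ penultimate copies, while $n=(J+2m)/\mu+O(1)$. Taking $J$ large and then $\mu$ small gives (4).

*Step 4: The reproduction number.* From stage $1$ on, (10) leaves at most four outputs that are not closed. Up to $O(\mu)$, the ring submatrix of $M(z(k))$ is therefore at most the matrix $H$ given by

$$[Hv]_{b,j}=D_{b,j}(av_{b,j}+\beta v_{b,j-1}),\qquad v_{b,0}=\frac\eta L\sum_{j=1}^Lv_{b-1,j}.$$

Here $D_{b,j}=1-(a+c-2\tau)$ if output $b$ is closed and $g$ divides $j$, and $D_{b,j}=1$ otherwise.

If output $b$ is closed, let $e_{b,j}$ be the right Perron vector for $\Lambda(a+c-2\tau)$, extended periodically and normalized by $e_{b,0}=1$. Otherwise, let $e_{b,j}=(\beta/(\lambda-a))^j$. In both cases,

$$D_{b,j}(ae_{b,j}+\beta e_{b,j-1})\le\lambda e_{b,j}.$$

The mean $\bar e_b=L^{-1}\sum_{j=1}^Le_{b,j}$ is at most $C$ in the first case and at most $C^L$ in the second. For $L\ge m$, it follows that

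$$\prod_b\eta\bar e_b\le e^{-\alpha mL}C^{m+4L}\le1 .$$

We can therefore choose $\pi_b>0$ with $\eta\bar e_{b-1}\pi_{b-1}\le\pi_b$ all around the ring. The vector $v_{b,j}=\pi_be_{b,j}$, $j\in[L]$, satisfies $Hv\le\lambda v$. Thus $\rho(H)\le\lambda$.

Now apply (3) to the whole network, merging the copies in each relay. The resulting dimension is independent of $\mu$. Up to $O(\mu)$, the merged matrix is dominated by a block triangular matrix whose diagonal blocks are $H$ and scalars $a$. Only finitely many such matrices occur. By continuity, $R^z(k)<r$ from stage $1$ on if $\mu$ is small.

Finally, at $z=\mathbf 0$ the ring submatrix has row sums at most $a+\beta$. The same argument gives $R^z_{\max}\le a+\beta+\varepsilon$. Keeping only the cycle through all ring communities gives

$$R^z_{\max}\ge a+\beta(\eta/L)^{1/L}\ge a+\beta-\varepsilon$$

for large $L$. ∎

Our first consequence is that (6) and Lemma 1 are simultaneously sharp.

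**Theorem 2.** *Let $1<R\le(1+\sqrt5)/2$, $p=R/(1+R)$, and $\varepsilon>0$. There is a directed model with $u=\mathbf 0$ and $|R^z_{\max}-R|\le\varepsilon$ such that, from a nonempty open set of initial states, (4) holds and $R^z(k)<p+\varepsilon$ for all large $k$.*

*Proof.* Take $a=p$, $c=0$, $g=1$, and $\beta=R^2/(1+R)$. The restriction on $R$ ensures $\beta\le1$. Since $a+\beta=R$, we have $\Lambda(0)=R>1$ and $\Lambda(a)=(1-a)R=p$. Apply Proposition 2 with $r=p+\varepsilon$. ∎

With an intervention, opinions are no longer bounded by prevalence, and Lemma 1 is sharp at every level.

**Theorem 3.** *For every $p\in(0,1)$ and $\varepsilon>0$, there is a directed model with a constant intervention such that, from a nonempty open set of initial states, (4) holds and $R^z(k)<p+\varepsilon$ for all large $k$.*

*Proof.* Take $a=p$, $\beta=1$, and $g\ge2$ with $(1-a)^{g-1}<a$. The matrix defining $\Lambda(1-a)$ has characteristic polynomial $(t-a^2)(t-a)^{g-1}-a$. This is negative at $t=1$, so $\Lambda(1-a)>1$. Also, $\Lambda(1)=a$. By continuity, Proposition 2 applies with $r=p+\varepsilon$ and $c$ slightly less than $1-a$. ∎

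### E. Undirected Contact Networks

Theorem 1 shows that levels near $1/2$ require directed contacts when $u=\mathbf 0$. The failure of the threshold one does not, nor does it require large epidemic rates.

**Theorem 4.** *For every $\varepsilon\in(0,1/2]$, there is a model with $u=\mathbf 0$, symmetric $B(\mathbf 0)$, and $\delta_i,\sum_j\beta_{ij}\le\varepsilon$ for all $i$, with the following property. From a nonempty open set of initial states, (4) holds with $p=1$, and for all large $k$,*

$$\mathcal R(k)\le\varepsilon,\qquad R^z(k)\le1-(1-\varepsilon)\delta_{\min}.$$

*Proof.* Put $K=2400/\varepsilon$, and choose $\tau$ with $K\sqrt{2\tau}<\varepsilon$. Use the undirected design with $m=9$, $h=\varepsilon/2$, and $1/\kappa$ an integer.

The host consists of two groups $G_0,G_4$ of size $N^{\ell+1}$, which follow outputs $0$ and $4$, respectively. The group $G_0$ is the source. Host communities have $\delta_i=\delta_{\min}$. Join the two groups completely, with rate $K\delta_{\min}/N^{\ell+1}$ in each direction. The physical graph is connected, and the rate bounds hold for small residual parameters. Start all host prevalences above $1-\varepsilon/2$.

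Divide time into windows of $20/\kappa$ steps. Each window contains 18 consecutive complete stages of positive index. By (10), each host community has opinion at most $1/2$ for at least $0.3/\kappa$ steps of each window. Take $\delta_{\min}$ small and then $N$ large, so that no host prevalence changes by more than $\varepsilon/8$ within a window.

Suppose that all host prevalences are at least $1-\varepsilon/2$ when a window begins. They then stay at least $1-\varepsilon\ge1/2$ during it. A prevalence that starts at or above $1-\varepsilon/4$ ends above $1-\varepsilon/2$. Any other satisfies $1-x_i\ge\varepsilon/8$ throughout, so its net change is at least

$$\delta_{\min}\Big(-\frac{20}\kappa+\frac{0.3}\kappa\cdot K\cdot\frac12\cdot\frac\varepsilon8\cdot\frac12\Big)>0 .$$

By induction, host prevalences are always at least $1-\varepsilon$, so the guard is never active. The host contains a fraction $1-O(1/N)$ of all communities, which gives (4).

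From stage $1$ on, output $0$ is closed outside stages $0,\dots,6$ modulo $18$, and output $4$ is closed outside stages $8,\dots,14$. At least one host group therefore has $1-z_i\le2\tau$ at each such time.

Apply (3) to $\Delta(z(k))^{-1}B(z(k))$, merging each group. Entries in the forward direction are at most $1/\delta_{\min}$, and those in the backward direction are $O(1/(N\delta_{\min}))$. Up to errors that vanish as $N\to\infty$ and $n\mu\to0$, the merged matrix is dominated by one of two fixed block triangular matrices. Their only nonzero diagonal block is

$$\begin{bmatrix}0&K\\2\tau K&0\end{bmatrix}$$

or its transpose. Its spectral radius is $K\sqrt{2\tau}<\varepsilon$, so $\mathcal R(k)\le\varepsilon$ for small residual parameters.

Finally, let $v$ be the Perron vector of $\Delta(z(k))^{-1}B(z(k))$. Then

$$M(z(k))v=v-(1-\mathcal R(k))\Delta(z(k))v\le\big(1-(1-\varepsilon)\delta_{\min}\big)v,$$

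which gives the bound on $R^z(k)$. ∎

### F. Discussion on Epidemic Responses

Theorems 1–4, with $R\downarrow1$ in Theorem 2, answer the problem of Section II-C.

**Corollary 1.**

1. *For all models without intervention, $r$ is safe if and only if $r\le1/2$.*
2. *For all models with constant interventions, no $r>0$ is safe.*
3. *For models with symmetric contacts and no intervention, every $r<(\sqrt5-1)/2$ is safe, and some $r<1$ is not.*

Algorithm 1 of [1] evaluates the reproduction number at the componentwise lower limit of the opinions. This can appear conservative, since different communities may be least concerned at different times. Theorem 3 shows that it cannot be replaced by any positive, network-independent bound on the observed values of $R^z(k)$. By Lemma 1, such a bound limits long-run prevalence, but it does not certify eradication.

The output opinions in our examples oscillate forever. Sustained oscillation therefore need not involve repeated crossings of $R^z(k)=1$, the scenario raised in [1, Section III-D]. We do not claim that these trajectories are periodic.

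## IV. Conclusion

We have determined when a bound on the SIS-opinion reproduction number certifies extinction on every network. The exact level is $1/2$ without intervention, and there is none under constant interventions. For the next-generation number there is no such level even on undirected networks without intervention.

The constructions are large and heterogeneous, and they do not show that this behavior is typical. Three questions remain open: the exact safe level for symmetric contacts, the sharpness of (6) for $R^z_{\max}>(1+\sqrt5)/2$, and the least number of communities on which an epidemic can persist with $\bar R<1$.
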